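# An Elementary Proof of the Limit Theorem for the SR-QDA Classifier under the Spiked Covariance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrally-corrected and regularized quadratic discriminant (SR-QDA) classifier of Luo, Li, Bai and Liu is tuned through deterministic equivalents of the mean and variance of its score. The existing derivation imports the eigenvector theory of spiked sample covariance matrices and then expands the variance term by term. We give a short proof that assumes no result from random matrix theory. Each outlying sample eigenvector is approximated by an explicit geometric series, and both moments follow from a few inner products. The proof needs weaker hypotheses and is uniform in the regularization parameters. It also repairs several errors in the printed formulas.

## I. Introduction

Quadratic discriminant analysis (QDA) assigns an observation to one of two Gaussian classes by comparing two quadratic forms [2]. These forms contain the inverse covariance matrices, which are poorly estimated when the dimension is comparable to the sample sizes. One remedy is to adopt the spiked model of Johnstone [3], in which each covariance matrix differs from a multiple of the identity in finitely many directions.

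Several classifiers have been built on this model. Sifaou et al. [4] and Li et al. [5] studied linear rules, and Sifaou et al. [6] studied a quadratic rule with large spikes. Luo et al. [1] introduced SR-QDA, which allows both large and small spikes. Their main result, [1, Theorem 2], gives deterministic equivalents of the two moments that enter the Fisher ratio, and their choice of parameters rests on it. The only proof of it known to us is the original one. That proof takes the limits of the sample eigenvectors from [5] and [7], and then evaluates a long list of variances, covariances and quadratic forms.

The eigenvector limits are the hard part. Baik and Silverstein [8] located the outlying eigenvalues, and Paul [9] and Benaych-Georges and Nadakuditi [10] obtained the eigenvector overlaps. Streamlined treatments are due to Johnstone and Yang [11] and Noiry [12]. These arguments go through resolvents and the Marchenko–Pastur law.

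A second line of work uses bidiagonal matrices. Silverstein [13] bounded the spectrum of a white Wishart matrix in this way. Bloemendal and Virág [14] started the reduction at the spike direction to study edge fluctuations, and passed to band matrices for several spikes [15]; see also Forrester [16]. Abi Younes et al. [17] used the related Lanczos iteration, together with local laws, to detect spikes.

In this paper, we prove the theorem of [1] from linear algebra, basic Gaussian facts and the Borel–Cantelli lemma. There are two simplifications.

1. We bidiagonalize the same white matrix once for each spike. The basis started at one spike is asymptotically orthogonal to the other spikes. The eigenvector equation then becomes a scalar recurrence with constant coefficients, which a geometric series solves. No resolvent, limiting spectral law or band matrix is needed.
2. We treat all sample eigenvectors together. One small Gram matrix then replaces the ten sums in the variance calculation of [1], and uniformity in the parameters is automatic.

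Lemma A.1 below is Silverstein's argument, started at a prescribed vector as in [14]. The overlap formula in Lemma A.2 is known [9], [10], and its first reduction by rotational symmetry is Paul's. The geometric eigenvector of a constant tridiagonal matrix with a modified boundary is classical. Our contribution is to combine these ideas into a complete short proof.

Section II recalls the classifier. Section III states the results and lists where they differ from the statements printed in [1]. Section IV gives examples in which the printed statements fail. The main proof is in the Appendix.

## II. Methodology

### A. Spiked covariance model

Class $i\in\{0,1\}$ has prior probability $\pi_i$, mean $\mu_i\in\mathbb R^p$ and covariance matrix

$$
\Sigma_i=\sigma_i^2\Big(I+\sum_{j\in\mathbb I_i}\lambda_{j,i}v_{j,i}v_{j,i}^T\Big),\qquad 
\mathbb I_i=\{1,\dots,r_{1,i}\}\cup\{-r_{2,i},\dots,-1\},
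$$

where the $v_{j,i}$, $j\in\mathbb I_i$, are orthonormal. Put $\mu=\mu_1-\mu_0$, and choose signs so that $\mu^Tv_{j,i}\ge0$.

Let $\bar x_i$ and $\hat\Sigma_i$ be the sample mean and the unbiased sample covariance matrix of $n_i$ training observations from class $i$. Let $l_{j,i}$ be the $j$-th largest eigenvalue of $\hat\Sigma_i$ if $j>0$, and the $|j|$-th smallest if $j<0$. Let $u_{j,i}$ be its unit eigenvector. The sign does not affect the classifier, and we take $u_{j,i}^Tv_{j,i}\ge0$.

When $p>n_i$, zero is a multiple eigenvalue and a rule is needed to define the eigenvectors. In a multiple eigenspace we draw the orthonormal basis uniformly, using independent randomness.

### B. SR-QDA classifier

The parameters are $\gamma=(\gamma_{1,0},\gamma_{2,0},\gamma_{1,1},\gamma_{2,1})$. The method estimates $\Sigma_i^{-1}$ by

$$
\widetilde H_i^{-1}=\sigma_i^{-2}\Big(I-\sum_{j\in\mathbb I_i}\tilde\gamma_{j,i}u_{j,i}u_{j,i}^T\Big),\qquad 
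\tilde\gamma_{j,i}=\frac{\gamma_{s,i}\lambda_{j,i}}{1+\gamma_{s,i}\lambda_{j,i}},
$$

with $s=1$ for $j>0$ and $s=2$ for $j<0$. For fixed $K,\delta>0$, the admissible set $\mathbb A$ is given by $0<\gamma_{s,i}<K$ and $\big|\gamma_{2,i}-|\lambda_{j,i}|^{-1}\big|\ge\delta$ for all $j<0$. On $\mathbb A$ we have $|\tilde\gamma_{j,i}|\le\max(1,K/\delta)$.

An observation $x$ is assigned to class 0 when

$$
Y(x)=2\eta-(x-\bar x_0)^T\widetilde H_0^{-1}(x-\bar x_0)+(x-\bar x_1)^T\widetilde H_1^{-1}(x-\bar x_1)
$$

is positive. Here $\eta=\frac12\log|\det\widetilde H_0^{-1}/\det\widetilde H_1^{-1}|-\log(\pi_1/\pi_0)$. For $x=\mu_i+\Sigma_i^{1/2}z$, with $z$ standard Gaussian and independent of the training data, expansion gives

$$
Y(x)=(\sigma_1^{-2}-\sigma_0^{-2})\,z^T\Sigma_iz+\kappa_i+2y_i^Tz-\xi_i,
$$

where

$$
\begin{aligned}
\kappa_i&=\sum_{j\in\mathbb I_0}\frac{\tilde\gamma_{j,0}}{\sigma_0^2}\big(z^T\Sigma_i^{1/2}u_{j,0}\big)^2-\sum_{j\in\mathbb I_1}\frac{\tilde\gamma_{j,1}}{\sigma_1^2}\big(z^T\Sigma_i^{1/2}u_{j,1}\big)^2,\\
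y_i&=\Sigma_i^{1/2}\big[\widetilde H_1^{-1}(\mu_i-\bar x_1)-\widetilde H_0^{-1}(\mu_i-\bar x_0)\big],\\
\xi_i&=-2\eta+(\mu_i-\bar x_0)^T\widetilde H_0^{-1}(\mu_i-\bar x_0)-(\mu_i-\bar x_1)^T\widetilde H_1^{-1}(\mu_i-\bar x_1).
\end{aligned}
$$

As in [1], let $\widetilde Y_i$ be obtained by replacing $z^T\Sigma_iz$ with $p\sigma_i^2$. Its mean and variance over $z$ are

$$
m_i(\gamma)=p\sigma_i^2(\sigma_1^{-2}-\sigma_0^{-2})+\mathbb E_z\kappa_i-\xi_i,\qquad 
\vartheta_i(\gamma)=\operatorname{Var}_z\kappa_i+4\|y_i\|^2. \tag{1}
$$

The parameters are chosen to maximize the Fisher ratio $\rho=|m_0-m_1|/\sqrt{\vartheta_0+\vartheta_1}$.

**Remark 1.** For fixed $\sigma_0\ne\sigma_1$, the difference $Y(x)-\widetilde Y_i$ is of order $\sqrt p$, contrary to [1, Theorem 1]. We do not use that statement. The main theorem concerns only the quantities (1).

## III. Theoretical Results

We work under the following conditions, for $i=0,1$.

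**Assumption 1.** The training observations are independent, and those of class $i$ have law $N_p(\mu_i,\Sigma_i)$.

**Assumption 2.** As $p\to\infty$, $c_i=p/n_i\to J_i\in(0,\infty)$.

**Assumption 3.** The spikes and their number do not depend on $p$, and
$$\lambda_{1,i}>\dots>\lambda_{r_{1,i},i}>0>\lambda_{-r_{2,i},i}>\dots>\lambda_{-1,i}>-1.$$

**Assumption 4.** $\|\mu\|=O(1)$.

**Assumption 5.** $\sigma_i$ is constant or, more generally, stays in a compact subset of $(0,\infty)$.

These conditions hold in the setting of [1]. That paper also requires $J=\lim p/(n_0+n_1)<1$ and $|\lambda_{j,i}|>\sqrt J$, which we do not need.

Define

$$
\alpha_i=\frac{\|\mu\|^2}{\sigma_i^2},\qquad 
b_{j,i}=\frac{(\mu^Tv_{j,i})^2}{\|\mu\|^2},\qquad 
a_{j,i}=\begin{cases}\dfrac{\lambda_{j,i}^2-c_i}{\lambda_{j,i}(\lambda_{j,i}+c_i)},&\lambda_{j,i}^2>J_i,\\[2mm]0,&\lambda_{j,i}^2\le J_i,\end{cases}
$$

with $b_{j,i}=0$ if $\mu=0$. Fix $i$, and put $k=1-i$ and $\tau=\sigma_i^2/\sigma_k^2$. In Theorem 1 and its proof, $j$ runs over $\mathbb I_i$ and $\ell,\ell'$ run over $\mathbb I_k$. Set

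$$
\psi_{j\ell}=v_{j,i}^Tv_{\ell,k},\qquad 
\theta_{\ell\ell'}=\sqrt{a_{\ell,k}a_{\ell',k}}\sum_j\lambda_{j,i}\psi_{j\ell}\psi_{j\ell'},\qquad 
\varphi_{\ell,k}=1+\theta_{\ell\ell}.
$$

We list the class-$i$ coordinates first, so that $\tilde\gamma=[\{\tilde\gamma_{j,i}\}_j,\{\tilde\gamma_{\ell,k}\}_\ell]^T$.

**Theorem 1.** *Under Assumptions 1 to 5, almost surely and uniformly in $\gamma\in\mathbb A$,*

$$
m_i(\gamma)-\overline m_i(\gamma)\to0,\qquad \vartheta_i(\gamma)-\overline\vartheta_i(\gamma)\to0,
$$

*where*

$$
\begin{aligned}
\overline m_i(\gamma)&=2\eta+c_1-c_0+p\Big(\frac{\sigma_i^2}{\sigma_1^2}-\frac{\sigma_i^2}{\sigma_0^2}\Big)+(-1)^i\alpha_k+g_i^T\tilde\gamma,\\
\overline\vartheta_i(\gamma)&=4\big(\tilde\gamma^T\Omega_i\tilde\gamma+2e_i^T\tilde\gamma+b_i\big),\qquad 
\Omega_i=\begin{bmatrix}D_i&N_i\\N_i^T&\Theta_k+M_k\end{bmatrix},
\end{aligned}
$$

*and*

$$
\begin{aligned}
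g_i&=(-1)^i\Big[\{1+\lambda_{j,i}a_{j,i}\}_j,\ \{-\tau\varphi_{\ell,k}-\alpha_ka_{\ell,k}b_{\ell,k}\}_\ell\Big]^T,\\
b_i&=c_i+\tau c_k+\tau\alpha_k\Big(1+\sum_j\lambda_{j,i}b_{j,i}\Big),\\
e_i&=-\tau\alpha_k\Big[\{0\}_j,\ \Big\{a_{\ell,k}b_{\ell,k}+a_{\ell,k}\sqrt{b_{\ell,k}}\sum_j\lambda_{j,i}\sqrt{b_{j,i}}\,\psi_{j\ell}\Big\}_\ell\Big]^T,\\
D_i&=\tfrac12\operatorname{diag}\{(1+\lambda_{j,i}a_{j,i})^2\}_j,\\
[N_i]_{j\ell}&=-\tfrac\tau2(1+\lambda_{j,i})^2a_{j,i}a_{\ell,k}\psi_{j\ell}^2,\\
[\Theta_k]_{\ell\ell'}&=\tfrac{\tau^2}2(\delta_{\ell\ell'}+\theta_{\ell\ell'})^2+\delta_{\ell\ell'}\,\tau\alpha_ka_{\ell,k}b_{\ell,k},\\
[M_k]_{\ell\ell'}&=\tau\alpha_ka_{\ell,k}a_{\ell',k}\sqrt{b_{\ell,k}b_{\ell',k}}\sum_j\lambda_{j,i}\psi_{j\ell}\psi_{j\ell'}.
\end{aligned}
$$

**Remark 2.** Theorem 1 is [1, Theorem 2] with three corrections. The printed version is false in general, and no case covered by its hypotheses is excluded here.

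1. The formula for $a_{j,i}$ is used in [1] whenever $\lambda_{j,i}^2>J$. The correct threshold is $J_i$, and below it the value is zero (Example 1).
2. In $\theta$, $e_i$ and $M_k$, [1] has $|\psi_{j\ell}|$. The sign must be kept (Example 2).
3. The statement in [1] interchanges $N_0$ and $N_1$. Off the diagonal of $\Theta_k$, it has $\theta$ for $\theta^2$ and $\sigma_0^4$ for $\sigma_k^4$. These are misprints: the covariance limits in its appendix have the form used here.

The correct threshold, the signed $\psi$ and the correct $N_i$ already appear in [6] for large spikes.

The limit of the Fisher ratio follows at once. Put $\bar\rho=|\overline m_0-\overline m_1|/(\overline\vartheta_0+\overline\vartheta_1)^{1/2}$.

**Theorem 2.** *Under Assumptions 1 to 5, $\sup_{\mathbb A}|\rho-\bar\rho|/(1+\bar\rho)\to0$ almost surely. If also $\sigma_0^2-\sigma_1^2=O(p^{-1/2})$, then $\sup_{\mathbb A}|\rho-\bar\rho|\to0$ almost surely.*

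*Proof.* By (1) and (A.8) in the Appendix, $\vartheta_i\ge4J_i-o(1)$ uniformly on $\mathbb A$. Theorem 1 therefore gives $\rho=(1+o(1))\bar\rho+o(1)$ uniformly, which is the first claim. Moreover,

$$
\overline m_0-\overline m_1=\frac{p(\sigma_0^2-\sigma_1^2)^2}{\sigma_0^2\sigma_1^2}+O(1). \tag{2}
$$

Thus $\bar\rho$ is uniformly bounded under the extra condition. ∎

**Remark 3.** In [1, Theorem 3], $\rho-\bar\rho\to0$ is asserted with no condition on $\sigma_0^2-\sigma_1^2$. Example 3 shows that this can fail.

## IV. Numerical Examples

The following examples are exact calculations. Each has $n_0=n_1=p$, so that $J_0=J_1=1$ and $J=1/2$, and each satisfies Assumptions 1 to 5 of [1].

**Example 1 (threshold).** Give class 0 the single spike $0.8>\sqrt J$, and class 1 no spike. The printed formula gives $a_{1,0}=-1/4$, so the coefficient of $\tilde\gamma_{1,0}$ in $\overline m_0-2\eta$ would be $0.8$. Its exact coefficient in $m_0-2\eta$ is

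$$
1+0.8\,(u_{1,0}^Tv_{1,0})^2+\sigma_0^{-2}\big(u_{1,0}^T(\bar x_0-\mu_0)\big)^2\ge1.
$$

**Example 2 (sign).** Take $\sigma_0=\sigma_1=1$ and one spike equal to $2$ in each class. Let $v_{1,0}^Tv_{1,1}=-1/2$, $\mu=v_{1,0}+v_{1,1}$ and $\gamma_{1,i}=1/2$. Then $\|\mu\|=1$, $\mu^Tv_{1,i}=1/2>0$ and $a_{1,i}=\tilde\gamma_{1,i}=1/2$. Theorem 1 gives $e_i=0$ and $\vartheta_i\to131/8$. The printed formula gives $123/8$.

**Example 3 (Fisher ratio).** Take no spikes, $\mu=0$ and fixed $\sigma_0\ne\sigma_1$. Then $\xi_0=\xi_1$, so $m_0-m_1=\overline m_0-\overline m_1$. Also $y_0/\sigma_0=y_1/\sigma_1$ is a centered isotropic Gaussian vector, and $\vartheta_i=\overline\vartheta_i\,\chi_p^2/p$ with the same $\chi_p^2$ for both classes. Hence $\rho=\bar\rho\,(p/\chi_p^2)^{1/2}$. By (2), $\bar\rho$ is of order $p$, so $\rho-\bar\rho$ fluctuates on the scale $\sqrt p$.

## Appendix

For scalars, vectors or matrices, $X\approx X'$ means $\|X-X'\|\to0$ almost surely. "Bounded" means almost surely bounded in $p$. We use two consequences of Markov's inequality and the Borel–Cantelli lemma.

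**(P1)** Let $w$ be a bounded random vector. Suppose that, conditionally on $w$ and on a subspace of dimension $m\ge\epsilon p$, the vector $f$ is uniform up to sign on the unit sphere of that subspace. Then $w^Tf\approx0$, because the conditional fourth moment of $w^Tf$ is at most $3\|w\|^4/m^2$.

**(P2)** We have $\mathbb E(\chi_m^2-m)^6=O(m^3)$. Hence $\chi_m^2/m\approx1$ if $m\ge p$. Also $\max|\chi_m^2-m|/p\approx0$, where the maximum is over any $O(p)$ such variables with $m=O(p)$.

We also use the standard facts [2] that $\bar x_i$ is independent of $\hat\Sigma_i$, and that $\Sigma_i^{-1/2}\hat\Sigma_i\Sigma_i^{-1/2}$ is distributed as the matrix $W$ below with $\nu=n_i-1$. Two lemmas precede the proof of Theorem 1.

**Lemma A.1.** *Let $W=GG^T/\nu$, where $G$ is a $p\times\nu$ standard Gaussian matrix and $p/\nu\to c\in(0,\infty)$.*

*(a) For every deterministic unit vector $v$ there is an orthonormal basis $f_0=v,f_1,\dots,f_{p-1}$ with the following properties. For fixed $t\ge1$ and large $p$, $f_t$ is uniform on the unit sphere of $v^\perp$, and*

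$$
Wf_0\approx f_0+\sqrt c\,f_1,\qquad Wf_t\approx\sqrt c\,f_{t-1}+(1+c)f_t+\sqrt c\,f_{t+1}. \tag{A.1}
$$

*(b) Almost surely, all eigenvalues of $W$ lie within $o(1)$ of $E=[\max(1-\sqrt c,0)^2,(1+\sqrt c)^2]$.*

*Proof.* Take $v$ as the first coordinate vector. An orthogonal transformation on the right turns the first row of $G$ into $(\chi_\nu,0,\dots,0)$. One on the left, fixing $v$, then turns the rest of the first column into $(\chi_{p-1},0,\dots,0)^T$. Each depends only on the row or column being reduced, so the remaining block is again standard Gaussian.

Repeating this gives a basis $(f_t)$ in which $W=BB^T$ with $B$ lower bidiagonal. Row $t\ge0$ of $B$ has diagonal entry $d_t=\chi_{\nu-t}/\sqrt\nu$ and subdiagonal entry $s_t=\chi_{p-t}/\sqrt\nu$. Entries that fall outside the matrix, such as $s_0$, are read as zero. Thus

$$
Wf_t=d_{t-1}s_tf_{t-1}+(d_t^2+s_t^2)f_t+d_ts_{t+1}f_{t+1},
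$$

and (P2) gives (A.1). The same identity shows that $f_0,\dots,f_t$ is the Gram–Schmidt orthonormalization of $v,Wv,\dots,W^tv$. The law of $W$ is invariant under orthogonal maps fixing $v$, so $f_t$ is uniform. This proves (a).

By (P2), $\|B\|\le\max d_t+\max s_t\le1+\sqrt c+o(1)$. This proves (b) if $c\ge1$.

If $c<1$, then by (P2) the quantities $d_{t-1}-d_t$, $s_{t+1}-s_t$ and $d_t^2-s_t^2-(1-c)$ tend to zero uniformly in $1\le t<p$. In row $t$ of $BB^T$, the diagonal entry therefore exceeds the sum of the others by

$$
(d_t-s_t)^2+o(1)=\frac{(1-c)^2}{(d_t+s_t)^2}+o(1)\ge(1-\sqrt c)^2-o(1).
$$

In row 0 the excess is $1-\sqrt c+o(1)$. Gershgorin's theorem completes the proof. ∎

**Lemma A.2.** *If $w$ is bounded and independent of $u_{j,i}$, then $w^Tu_{j,i}\approx\sqrt{a_{j,i}}\;w^Tv_{j,i}$.*

*Proof.* Drop the class index, scale to $\sigma=1$, and write $c=J_i$ and $\hat\Sigma=\Sigma^{1/2}W\Sigma^{1/2}$. Orthogonal maps fixing all the $v_m$ preserve the law of $u_ju_j^T$. The component of $u_j$ orthogonal to all the $v_m$ thus has a uniform direction up to sign, and (P1) applies to it. So it suffices to prove

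$$
v_m^Tu_j\approx\sqrt{a_j}\,\delta_{mj}\qquad(m,j\in\mathbb I). \tag{A.2}
$$

Call $m$ *separated* if $\lambda_m^2>c$, and in that case put

$$
L_m=(1+\lambda_m)(1+c/\lambda_m)=1+c+\lambda_m+c/\lambda_m.
$$

These numbers lie above $E$ for $m>0$ and below $E$ for $m<0$. They are strictly ordered in the same way as the $\lambda_m$.

For each $m\in\mathbb I$, apply Lemma A.1 with $v=v_m$. By (P1), each fixed $f_t$ with $t\ge1$ is asymptotically orthogonal to every spike direction. Hence, for $\beta=\frac12$ and $\beta=1$,

$$
\Sigma^{-\beta}f_0=(1+\lambda_m)^{-\beta}f_0,\qquad \Sigma^{-\beta}f_t\approx f_t. \tag{A.3}
$$

Fix an outcome on which Lemma A.1(b) and the countably many limits (A.1) and (A.3) hold. Steps 1 to 3 are then deterministic.

*Step 1: a geometric series is an approximate eigenvector.* Let $m$ be separated, and put $q=\sqrt c/\lambda_m$ and $h=\sum_{t<p}q^tf_t$. Since $|q|<1$ and $\|W\|$, $\|\Sigma^{-1}\|$ are bounded, we may sum (A.1) and (A.3) term by term:

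$$
Wh\approx(1+\sqrt c\,q)v_m+\big(1+c+\sqrt c\,q+\sqrt c/q\big)(h-v_m)
=L_m\Big(\frac{v_m}{1+\lambda_m}+h-v_m\Big)\approx L_m\Sigma^{-1}h.
$$

Let $x_m$ be the unit vector in the direction of

$$
\Sigma^{-1/2}h\approx(1+\lambda_m)^{-1/2}v_m+\sum_{1\le t<p}q^tf_t.
$$

Then $\hat\Sigma x_m\approx L_mx_m$, and $x_m$ is asymptotically orthogonal to the other spike directions. Also $v_m^Tx_m>0$ and

$$
(v_m^Tx_m)^2\approx\Big(1+\frac{(1+\lambda_m)q^2}{1-q^2}\Big)^{-1}=\frac{\lambda_m^2-c}{\lambda_m(\lambda_m+c)}\approx a_m.
$$

*Step 2: a converse.* Suppose that, along a subsequence, unit vectors $u$ satisfy $\hat\Sigma u\approx lu$ for a constant $l$, with $l\ne0$ if $c>1$. We claim that

$$
v_m^Tu\not\to0\quad\Longrightarrow\quad m\text{ is separated and }l=L_m. \tag{A.4}
$$

The vector $h=\Sigma^{1/2}u$ is bounded and satisfies $Wh\approx l\Sigma^{-1}h$. Use the basis started at $v_m$. By a diagonal argument, pass to a subsequence on which $f_t^Th\to h_t$ for every $t$, with $h_0\ne0$. Bessel's inequality gives $\sum h_t^2<\infty$. Taking inner products with $f_t$ and using (A.1) and (A.3), we get

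$$
(1+\lambda_m)(h_0+\sqrt c\,h_1)=lh_0,\qquad \sqrt c\,(h_{t-1}+h_{t+1})=(l-1-c)h_t\quad(t\ge1).
$$

The characteristic roots of this recurrence have product 1. A nonzero solution tending to zero must therefore be $h_t=h_0q^t$, where $0<|q|<1$ and

$$
l=(1+\sqrt c\,q)(1+\sqrt c/q).
$$

The first equation reads $l=(1+\sqrt c\,q)(1+\lambda_m)$. The common factor is nonzero, since otherwise $c>1$ and $l=0$. Hence $\lambda_m=\sqrt c/q$, which proves (A.4).

*Step 3: separated spikes.* Suppose that $\hat\Sigma u\approx lu$ along a subsequence, with $\|u\|=1$ and $l\notin E$. Step 2 applies, because $0\in E$ when $c>1$. If every $v_m^Tu$ tended to zero, we would have $Wu\approx lu$, contradicting Lemma A.1(b). So $l=L_m$ for a unique separated $m$, and $v_m^Tu\not\to0$ for this $m$.

Since $\|\hat\Sigma\|$ is bounded, it follows that all eigenvalues of $\hat\Sigma$ lie within $o(1)$ of $E$ or of some $L_m$. By Step 1, at least one eigenvalue tends to each $L_m$. Two cannot do so along any subsequence, because some unit combination $u$ of their eigenvectors would satisfy $\hat\Sigma u\approx L_mu$ and $v_m^Tu=0$.

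By the ordering of the $L_m$, the eigenvalue tending to $L_m$ is $l_m$. The other eigenvalues stay at a positive distance from $L_m$. Expanding $\hat\Sigma x_m\approx L_mx_m$ in the eigenbasis of $\hat\Sigma$ now gives $u_m\approx x_m$, the sign being fixed by $v_m^Tu_m\ge0$. With Step 1, this proves (A.2) for separated $j$.

*Step 4: the remaining spikes.* If $j$ is not separated, all limit points of $l_j$ lie in $E$. Then (A.4) gives $v_m^Tu_j\to0$ for every $m$, provided that $c\le1$ or $\liminf l_j>0$. The latter holds almost surely for $j>0$, because

$$
p\,l_j+j\|\hat\Sigma\|\ge\operatorname{tr}\hat\Sigma\ge\operatorname{tr}W/\|\Sigma^{-1}\|
$$

and $\operatorname{tr}W/p\approx1$ by (P2). Finally, let $c>1$ and $j<0$. For large $p$, given $\hat\Sigma$, the vector $u_j$ is uniform up to sign on the unit sphere of the kernel, whose dimension is at least $p-\nu$. So (P1) gives (A.2). ∎

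*Proof of Theorem 1.* Every error below is a polynomial in $\tilde\gamma$ of bounded degree whose coefficients tend to zero almost surely. Since $\tilde\gamma$ is bounded on $\mathbb A$, all limits are uniform in $\gamma$.

*The quadratic part.* List the eigenvectors $u_{j,i}$ and $u_{\ell,k}$ as a single family $(u_s)$. Give them the weights $\omega_s=\tilde\gamma_{j,i}$ and $\omega_s=-\tau\tilde\gamma_{\ell,k}$, respectively. Then $\kappa_i=(-1)^i\sum_s\omega_sZ_s^2$, where the $Z_s=z^T\Sigma_i^{1/2}u_s/\sigma_i$ are, given the training data, centered jointly Gaussian with covariances

$$
R_{ss'}=\frac{u_s^T\Sigma_iu_{s'}}{\sigma_i^2}=u_s^Tu_{s'}+\sum_j\lambda_{j,i}(v_{j,i}^Tu_s)(v_{j,i}^Tu_{s'}).
$$

Since $\operatorname{Cov}(Z_s^2,Z_{s'}^2)=2R_{ss'}^2$,

$$
\mathbb E_z\kappa_i=(-1)^i\sum_s\omega_sR_{ss},\qquad 
\tfrac14\operatorname{Var}_z\kappa_i=\tfrac12\sum_{s,s'}\omega_s\omega_{s'}R_{ss'}^2. \tag{A.5}
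$$

Lemma A.2 gives

$$
R\approx\begin{bmatrix}\operatorname{diag}\{1+\lambda_{j,i}a_{j,i}\}_j&C\\C^T&I+\theta\end{bmatrix},\qquad 
C_{j\ell}=(1+\lambda_{j,i})\sqrt{a_{j,i}a_{\ell,k}}\,\psi_{j\ell}. \tag{A.6}
$$

For the diagonal blocks, use orthonormality within each class and take $w=v_{j,i}$. For $C$, apply the lemma to $u_{j,i}$ with $w=\Sigma_iu_{\ell,k}$, and then to $u_{\ell,k}$ with $w=v_{j,i}$.

*The linear and constant parts.* For $s\in\{0,1\}$, write $\varepsilon_s=\bar x_s-\mu_s=n_s^{-1/2}\Sigma_s^{1/2}z_s$. The vectors $z_0,z_1$ are standard Gaussian, independent of each other and of the sample eigenvectors. By (P1) and (P2), $\|\varepsilon_s\|^2\approx\sigma_s^2c_s$, and $\varepsilon_s$ is asymptotically orthogonal to every bounded vector independent of it. In particular, the finite-rank parts of $\Sigma_0,\Sigma_1,\widetilde H_0^{-1},\widetilde H_1^{-1}$ send $\varepsilon_s$ to vectors tending to zero.

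Put

$$
\zeta=\sigma_k^2\widetilde H_k^{-1}\mu=\mu-\sum_\ell\tilde\gamma_{\ell,k}(\mu^Tu_{\ell,k})u_{\ell,k}.
$$

This vector is bounded and independent of $\varepsilon_0,\varepsilon_1$. We have $\mu_i-\bar x_i=-\varepsilon_i$ and $\mu_i-\bar x_k=-(-1)^i\mu-\varepsilon_k$, so

$$
\Sigma_i^{-1/2}y_i\approx\sigma_0^{-2}\varepsilon_0-\sigma_1^{-2}\varepsilon_1-\sigma_k^{-2}\zeta.
$$

All cross terms in $\xi_i$ and $\|y_i\|^2$ tend to zero, which leaves

$$
\xi_i\approx-2\eta+c_0-c_1-(-1)^i\sigma_k^{-2}\mu^T\zeta, \tag{A.7}
$$

$$
\|y_i\|^2\approx c_i+\tau c_k+\sigma_k^{-4}\zeta^T\Sigma_i\zeta. \tag{A.8}
$$

By Lemma A.2, $\mu^Tu_{\ell,k}\approx\|\mu\|\sqrt{a_{\ell,k}b_{\ell,k}}$ and $v_{j,i}^Tu_{\ell,k}\approx\sqrt{a_{\ell,k}}\,\psi_{j\ell}$. Using $\zeta^T\Sigma_i\zeta=\sigma_i^2\big[\|\zeta\|^2+\sum_j\lambda_{j,i}(v_{j,i}^T\zeta)^2\big]$, we obtain

$$
\sigma_k^{-2}\mu^T\zeta\approx\alpha_k\Big(1-\sum_\ell\tilde\gamma_{\ell,k}a_{\ell,k}b_{\ell,k}\Big), \tag{A.9}
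$$

$$
\sigma_k^{-4}\zeta^T\Sigma_i\zeta\approx\tau\alpha_k\Big[1-\sum_\ell(2\tilde\gamma_{\ell,k}-\tilde\gamma_{\ell,k}^2)a_{\ell,k}b_{\ell,k}+\sum_j\lambda_{j,i}\Big(\sqrt{b_{j,i}}-\sum_\ell\tilde\gamma_{\ell,k}a_{\ell,k}\sqrt{b_{\ell,k}}\,\psi_{j\ell}\Big)^2\Big]. \tag{A.10}
$$

*Collecting terms.* Substituting (A.5), (A.6), (A.7) and (A.9) into (1) gives $m_i\approx\overline m_i$.

In $\vartheta_i/4$, (A.5) and (A.6) contribute $D_i$, $N_i$ and the first term of $\Theta_k$. By (A.8) and (A.10), $\|y_i\|^2$ contributes the constant $b_i$, the linear term $2e_i^T\tilde\gamma$, the matrix $M_k$ and the second term of $\Theta_k$. Hence $\vartheta_i\approx\overline\vartheta_i$. ∎
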